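\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Submodular Maximization with Oracle Constraints in Parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of adaptive rounds needed to maximize a diminishing returns submodular (DR-submodular) function, such as the multilinear extension of a submodular function, over a down-closed convex set $P\subseteq[0,1]^n$ that is itself a black box. Queries to the constraint are counted along with queries to the objective.

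The answer is $n^{1/3}$ up to logarithmic factors, whether $P$ is given by a linear optimization, separation or membership oracle. For every fixed $\eps$, we obtain a $1-1/e-\eps$ approximation for monotone functions, $1/e-\eps$ for non-monotone functions and $1-\eps$ for linear functions, in $\tO(n^{1/3})$ rounds of polynomially many queries. There is no dependence on the width of the constraint or on the smoothness of the objective. Conversely, every constant approximation requires $\widetilde\Omega(n^{1/3})$ rounds.

We also determine the effect of an inexact oracle. If linear problems over $P$ are solved only to relative error $\delta$, for any $\delta$ below a small constant, the number of rounds is $\widetilde\Theta(n^{1/3}+\delta^2n)$. In particular, no black-box reduction turns a parallel algorithm for linear objectives into one for submodular objectives with poly-logarithmic overhead.
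\end{abstract}

\section{Introduction}

A set function is submodular if the gain from adding an element can only shrink as the set grows. The most general method for maximizing such a function under constraints is to maximize its multilinear extension over a convex relaxation $P$ and then round. The gradient of the multilinear extension is coordinate-wise non-increasing. Functions on $[0,1]^n$ with this property are called \emph{DR-submodular}.

The method is general because it needs to know very little about $P$. The continuous Greedy algorithm~\cite{CCPV11} and its measured variant~\cite{FNS11} touch $P$ only by maximizing linear functions over it. For every down-closed $P$, they give a $1-1/e$ approximation for monotone functions and a $1/e$ approximation for non-monotone functions, respectively. The optimal non-monotone ratio, which lies between $0.464$ and $0.471$, was recently characterized by Chen et al.~\cite{CGLSZ}, again using polynomially many linear optimizations. Thus, in sequential computation, any algorithm for linear objectives over $P$ can be used as a black box to obtain one for submodular objectives.

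These reductions make their calls one after another. Balkanski and Singer~\cite{BS18} proposed to measure the \emph{adaptivity} of submodular maximization, that is, the number of rounds when each round may contain polynomially many queries. Poly-logarithmic adaptivity was then obtained for packing constraints~\cite{CQ19a,ENV19} and for a matroid constraint~\cite{BRS19,CQ19b,ENV19}. The packing algorithm of Ene, Nguyen and Vladu~\cite{ENV19} differs in only a few lines from the parallel LP solver of Mahoney et al.~\cite{MRWZ16}, and it runs for the same number of rounds. However, all of these algorithms look inside the constraint. They use the rows of the constraint matrix or the exchange structure of the matroid. This leaves a basic question.
\begin{quote}
\emph{Is there a parallel version of the black-box reduction? How many rounds are needed if the constraint is available only through an oracle, such as an exact or approximate solver for linear objectives?}
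\end{quote}

The question is related to two other lines of work. For linear objectives, the standard oracles for a convex body are polynomially equivalent~\cite{GLS88}, and implicit packing problems are solved with $\tO(n/\eps^2)$ sequential oracle calls~\cite{GK07}. In parallel, Karp, Upfal and Wigderson~\cite{KUW88} showed that finding a base of a matroid takes $\widetilde\Omega(n^{1/3})$ rounds of independence queries. For Lipschitz convex minimization over a box to constant additive error, Nemirovski~\cite{Nem94} proved a lower bound of $\widetilde\Omega(n^{1/3})$ rounds. Chakrabarty et al.~\cite{CGJS23}, building on~\cite{BJLLS19,CJJ20}, matched it given exact subgradients. Their algorithm does not apply directly to our problem. Our objective is not concave, our guarantee is multiplicative, the relevant Lipschitz constants can exceed the optimum by polynomial factors, and our oracle may be inexact. We know of no published algorithm that reaches a constant approximation in $o(n)$ rounds for general DR-submodular objectives and oracle constraints.

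\subsection{Our techniques and contributions}

We answer the question with matching upper and lower bounds. The upper bound rests on a subproblem that separates the objective from the constraint. Let $P^\circ$ be the set of vectors $p\ge0$ for which $\ip{p}{x}\le1$ is valid for $P$. Every probability vector $a$ can be \emph{factored} as $a_i=y_ip_i$ with $y\in P$ and $p\in P^\circ$. This is Lozanovskii's theorem~\cite{Loz69}, known in combinatorics as entropy splitting~\cite{CKLMS90}. One can read $a$ as budgets, $y$ as the proportionally fair allocation and $p$ as prices. The subproblem is symmetric in $P$ and $P^\circ$, so one algorithm serves for both optimization and separation oracles.

Our first ingredient reduces submodular maximization to $O(\log(n/\eps)/\eps)$ factorizations, each with $\ell_1$ error as large as $\eps$. We take from~\cite{ENV19} the ideas of growing coordinates multiplicatively from a tiny value and of reading the gradient at the end of a step. We apply the multiplicative update to the \emph{step} rather than to the solution, by a rule modeled on proportional response dynamics~\cite{WZ07}. An $\ell_1$ guarantee says nothing about the tiny coordinates, although these are the ones that must grow. We handle this with two trajectories. One follows the prices and may be infeasible. The other follows the allocations, is feasible, and loses only $O(\eps)$ of the optimum over the whole run.

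Our second ingredient computes a factorization. In logarithmic coordinates, the dual of this problem is convex and $O(1)$-Lipschitz in $\ell_\infty$ for \emph{every} down-closed $P$. This removes the width. With an exact oracle, the dual could now be minimized by~\cite{CGJS23}. We also need the primal solution, and we need to tolerate adversarial oracle errors, which accumulate in accelerated methods~\cite{DGN14}. We give a short, self-contained method that combines gradient sampling~\cite{BLO05} with a coupling of two sequences of iterates, as in~\cite{AO17}. For a parameter $\tau$, it makes $\tO(1/\tau)$ steps of one kind and $\tO(n\tau^2)$ of another. The oracle error enters the count only through the requirement $\tau\ge4\delta$, and this gives $n^{1/3}+\delta^2n$.

The lower bound uses a random partition that is revealed one part per round, as in~\cite{KUW88,Nem94}. For a random partition matroid the fractional problem is trivial, since a uniform vector is nearly optimal. We add hidden coordinates that rule out such answers, and we make the construction robust to weighted queries. For $\delta>0$ we also choose the approximate answers so that the choice does not reveal later parts.

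\subsection{Our results}

Section~\ref{sec:prelim} defines the oracles and a normalization of $P$. An oracle with error $\delta$ is optimal up to a factor $e^{\delta}$. The notation $\tO$ hides factors $\mathrm{polylog}(n/\eps)$.

\begin{theorem}\label{thm:upper}
Let $\eps>0$ and $0\le\delta\le\eps^2$. Let $P\subseteq[0,1]^n$ be a down-closed convex body given by a linear optimization oracle with error $\delta$ or by a separation oracle with error $\delta$. There is a randomized algorithm for maximizing a DR-submodular function $f:[0,1]^n\to\R_+$ over $P$ that, with high probability, has the following properties:
\begin{itemize}
\item Its approximation ratio is $1-1/e-O(\eps)$ if $f$ is monotone, $1/e-O(\eps)$ in general, and $1-O(\eps)$ if $f$ is linear;
\item It uses $\tO\big(n^{1/3}/\eps^{11/3}+\delta^2n/\eps^9\big)$ rounds and $\tO(n^2)\cdot\mathrm{poly}(1/\eps)$ queries to $P$;
\item It queries $f$ and $\nabla f$ in only $O(\log(n/\eps)/\eps)$ of these rounds.
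\end{itemize}
With a membership oracle for $P$, the same ratios are obtained in $\tO(n^{1/3}/\eps^{11/3})$ rounds and $\mathrm{poly}(n/\eps)$ queries. If $f$ is a multilinear extension, $\mathrm{poly}(n/\eps)$ queries to the set function can replace those to $f$ and $\nabla f$.
\end{theorem}

The case of linear $f$, applied to $P$ and to $\frac12P^\circ$, shows that approximate optimization and approximate separation reduce to each other in $\tO(n^{1/3})$ rounds for down-closed bodies. For fixed $\eps$, the number of rounds in Theorem~\ref{thm:upper} is optimal up to logarithmic factors, for every $\delta$ in its range.

\begin{theorem}\label{thm:lower}
Fix constants $\alpha>0$ and $C\ge1$, and let $\delta\in[0,1]$. Consider a randomized algorithm that makes at most $n^C$ queries and returns a feasible $\alpha$-approximation with probability at least $1/2$. It needs
\[\Omega\left(\Big(\frac{n}{\log n}\Big)^{1/3}+\frac{\delta^2n}{\log n}\right)\]
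rounds in each of the following settings:
\begin{itemize}
\item[(a)] $P$ has a separation oracle with error $\delta$, and $f(x)=\sum_ix_i$;
\item[(b)] $P$ has a linear optimization oracle with error $\delta$, and $f$ is a monotone, separable, concave function that is known to the algorithm;
\item[(c)] $\delta=0$, $P$ has a linear optimization oracle, and $f$ is the multilinear extension of a matroid rank function that is queried on sets.
\end{itemize}
The oracles in these instances are deterministic functions of the query.
\end{theorem}

An exact separation oracle decides membership, so (a) also covers membership oracles. Part (b) shows that a linear solver with constant error, which is the kind provided by~\cite{LN93,MRWZ16}, must be called in nearly $n$ consecutive rounds when it is used as a black box. The poly-logarithmic bounds of~\cite{CQ19a,ENV19} therefore depend on having further access to the constraint.

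Theorem~\ref{thm:upper} bounds rounds of queries. The computation between rounds takes polynomially many arithmetic operations, and we do not bound its depth. We have not optimized the powers of $\eps$. Our non-monotone ratio equals that of~\cite{ENV19} and falls short of the sequential optimum~\cite{CGLSZ}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $f:[0,1]^n\to\R_+$ is differentiable and DR-submodular, meaning that $\nabla f(x)\ge\nabla f(x')$ whenever $x\le x'$. Consequently
\begin{equation}\label{eq:dr}
\ip{\nabla f(x')}{x'-x}\le f(x')-f(x)\le\ip{\nabla f(x)}{x'-x}\qquad\text{for }x\le x'.
\end{equation}
We write $x^*$ for a maximizer of $f$ over $P$ and $\OPT=f(x^*)$. We assume that $\OPT>0$ and that $1/\eps\ge40$ is an integer. ``With high probability'' means with probability $1-(\eps/n)^{\omega(1)}$.

\medskip\noindent
{\bf Basic notation.} The operations $\vee$ (maximum), $\wedge$ (minimum), $\circ$ (product), $\exp$ and $\ln$ act on vectors coordinate-wise, and $x^+=x\vee0$. We write $\one$ for the all-ones vector, $\one_i$ for a basis vector, $\one_S$ for an indicator vector, and $x(S)=\sum_{i\in S}x_i$.

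\medskip\noindent
{\bf Oracle constraints.} A \emph{down-closed convex body} is a compact convex set $P\subseteq\R^n_+$ with non-empty interior such that $0\le x\le x'\in P$ implies $x\in P$. Its \emph{antiblocker}
\[P^\circ=\{p\ge0:\ip px\le1\text{ for all }x\in P\}\]
is again such a body, and $P^{\circ\circ}=P$ (see~\cite{CKLMS90}). We consider three oracles, each queried at a vector $w\ge0$.
\begin{itemize}
\item A \emph{linear optimization oracle with error $\delta$} returns some $y\in P$ with $\ip wy\ge e^{-\delta}\max_{x\in P}\ip wx$.
\item A \emph{separation oracle with error $\delta$} is a linear optimization oracle with error $\delta$ for $P^\circ$. It returns a valid constraint $\ip px\le1$ whose left side is nearly largest at $w$.
\item A \emph{membership oracle} reports whether $w\in P$.
\end{itemize}
In the upper bounds, an adversary who sees all queries made so far may choose among the valid answers.

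We assume the normalization
\begin{equation}\label{eq:norm}
\tfrac12\one_i\in P\subseteq[0,1]^n\quad\text{for all }i.
\end{equation}
It holds for any relaxation in which singletons are feasible. With either of the first two oracles, it can be arranged in one round: the queries $\one_i$ give the extent of $P$ along each axis up to a factor $e^\delta$, and we rescale the coordinates. For membership oracles, and when $f$ is accessed through a set function, we take \eqref{eq:norm} as given. It implies $\frac1{2n}\one\in P$ and $\one_i\in P^\circ\subseteq[0,2]^n$.

The next lemma reduces membership to separation. It adapts the finite differences of Lee, Sidford and Vempala~\cite{LSV18}, and it is proved in Appendix~\ref{app:mem}.

\begin{lemma}\label{lem:mem}
Let $\delta\in(0,1]$. A separation query with error $\delta$ at a vector $w>0$ can be answered, with high probability, using one round of $\mathrm{poly}(n/(\eps\delta))$ membership queries.
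\end{lemma}

\noindent
{\bf Comparing with the optimum.} We use one known inequality and one refinement of~\eqref{eq:dr}.

\begin{lemma}[\cite{CJV15}, Lemma 7]\label{lem:cjv}
For all $x\in[0,1]^n$, $f(x\vee x^*)\ge(1-\|x\|_\infty)f(x^*)$.
\end{lemma}

\begin{lemma}\label{lem:cap}
There is a vector $\pi\ge0$ with $\|\pi\|_1\le\OPT$ such that, for all $x\in[0,1]^n$,
\[f(x\vee x^*)-f(x)\le\sum_i\min\big\{\pi_i,\;(1-x_i)(\nabla_if(x))^+x^*_i\big\}.\]
\end{lemma}
\begin{proof}
Since $x^*$ is optimal and $P$ is down-closed, $\nabla_if(x^*)\ge0$ whenever $x_i^*>0$. Hence $f$ is monotone on the box $[0,x^*]$. Let $o^{i}=x^*\circ\one_{\{1,\dots,i\}}$ and $\pi_i=f(o^{i})-f(o^{i-1})\ge0$, so that $\|\pi\|_1=\OPT-f(0)$.

The left side is the sum of the terms $f(x\vee o^{i})-f(x\vee o^{i-1})$. The $i$-th term vanishes if $x_i\ge x_i^*$. Otherwise it is the gain from raising coordinate $i$ from $x_i$ to $x^*_i$, starting at a point that dominates both $x$ and $o^{i-1}+x_i\one_i$. Comparing with the first point bounds it by $(x_i^*-x_i)\nabla_if(x)\le(1-x_i)x_i^*(\nabla_if(x))^+$. Comparing with the second bounds it by $f(o^{i})-f(o^{i-1}+x_i\one_i)\le\pi_i$.
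\end{proof}

\section{Factorization with an oracle constraint}\label{sec:factor}

This section contains the only procedure that queries the constraint.

\begin{theorem}\label{thm:factor}
Let $a$ be a probability vector, and let $P$ have a linear optimization oracle or a separation oracle with error $\delta\le\eps^2$. With high probability, we can find $y\in P$ and $p\in P^\circ$ such that
\[\|(a-y\circ p)^+\|_1\le\eps\]
using $\tO(n^{1/3}/\eps^{8/3}+\delta^2n/\eps^8)$ rounds and $\tO(n^2/\eps^8)$ queries.
\end{theorem}

Let $Q\in\{P,P^\circ\}$ be the body over which the oracle optimizes. In both cases $\frac12\one_i\in Q\subseteq[0,2]^n$. By symmetry it suffices to find $y\in Q$ and $p\in Q^\circ$, which Algorithm~\ref{alg:factor} does. Its parameters are
\begin{gather*}
\gamma=\frac{\eps^2}7,\qquad L=\ln\frac{4n}\gamma,\qquad\sigma=\frac\gamma L,\qquad
\tau=\max\Big\{4\delta,\Big(\frac{\gamma^4}n\Big)^{1/3}\Big\},\\
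K=\frac\gamma\tau,\qquad R=K\sigma,\qquad N=\Big\lceil\Big(\frac{56L}\tau\Big)^2\Big(n\ln\frac{33}\tau+L^2\Big)\Big\rceil.
\end{gather*}
Note that $\sigma,\tau\le1$ and $L\ge2$.

\medskip\noindent
{\bf High level overview of the approach.}
Define
\[h(w)=\max_{y\in Q}\ip wy,\qquad\phi(z)=\ln h(e^z)-\ip az,\qquad\tilde\phi(z)=\E_{\xi\sim\mathcal N(0,\sigma^2I)}\,\phi(z+\xi).\]
Minimizing $\phi$ is dual to maximizing $\sum_ia_i\ln y_i$ over $Q$. Since $h$ is monotone and homogeneous, $\phi$ is $2$-Lipschitz in $\ell_\infty$. An oracle call at $e^z$ gives an approximate subgradient of $\phi$ at $z$.

The algorithm keeps two points $z$ and $v$, and it samples many subgradients around a point $c$ between them. If all of them agree that some point within distance $\sigma$ of $c$ is better than $z$ by $\tau$, we move $z$ there. This \emph{descent step} lowers $\tilde\phi$ by $\Omega(\tau)$. Otherwise, by duality, some average of the subgradients either is short or has a large positive inner product with $v-c$. In both cases it permits a long step of online gradient descent on $v$. Borrowing a term from bundle methods, we call this a \emph{null step}. The output is an average of the oracle answers used in the null steps.

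\begin{algorithm}[t]
\caption{\textsc{Factor}$(a)$}\label{alg:factor}
\begin{algorithmic}[1]
\State $z\gets0$, $v\gets0$
\While{fewer than $nL^2/R^2$ null steps have been made}
 \State $c\gets(Kz+v)/(K+1)$
 \For{$j=1,\dots,N$, independently and in parallel}
  \State Draw $z_j\sim\mathcal N(c,\sigma^2I)$, and let $y_j\in Q$ be the oracle's answer at $e^{z_j}$
  \State $p_j\gets e^{z_j}/\ip{e^{z_j}}{y_j}$, \quad $g_j\gets y_j\circ p_j-a$
 \EndFor
 \State Find one of the following:\label{line:find}
 \Statex\hspace{3em}(i) a vector $\Delta$ with $\|\Delta\|_2\le\sigma$ and $\ip{g_j}{z-c+\Delta}\ge\tau$ for all $j$
 \Statex\hspace{3em}(ii) a convex combination $m=\sum_j\mu_jg_j$ with $\ip m{z-c}+\sigma\|m\|_2\le2\tau$
 \If{(i) was found}\Comment{descent step}
  \State $z\gets c-\Delta$
 \Else\Comment{null step}
  \State $\eta\gets R^2/(R\|m\|_2+\gamma)$; store each sample $j$ with weight $\eta\mu_j$
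  \State $v\gets$ the Euclidean projection of $v-\eta m$ onto $[-L,L]^n$
 \EndIf
\EndWhile
\State Let $\bar y$ and $\bar p$ be the weighted averages of $y_j$ and $p_j$ over all stored samples
\State\Return $y=(1-\gamma)\bar y+\frac\gamma{2n}\one$ and $p=e^{-\delta}\bar p$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:find} can always be carried out and makes no queries. Indeed, the minimax theorem gives
\[\max_{\|\Delta\|_2\le\sigma}\min_j\ip{g_j}{z-c+\Delta}=\min_{m\in\mathrm{conv}\{g_j\}}\big(\ip m{z-c}+\sigma\|m\|_2\big),\]
so any primal-dual pair with gap at most $\tau$ supplies (i) or (ii).

\medskip\noindent
{\bf Analysis of the approximation guarantee.}
We first record what a single oracle answer provides. The vector $y_j\circ p_j$ is a probability vector, so $\|g_j\|_1\le2$.

\begin{lemma}\label{lem:subgrad}
For every sample $j$ and every $z'\in\R^n$,
\begin{align}
\ln\ip{e^{z'}}{y_j}-\ip a{z'}&\ge-\ip a{\ln p_j}+\ip{g_j}{z'-z_j},\label{eq:minorant}\\
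\phi(z')&\ge\phi(z_j)-\delta+\ip{g_j}{z'-z_j}.\label{eq:subgrad}
\end{align}
\end{lemma}
\begin{proof}
Let $H=\ip{e^{z_j}}{y_j}$. By Jensen's inequality,
\[\ln\ip{e^{z'}}{y_j}=\ln H+\ln\ip{y_j\circ p_j}{e^{z'-z_j}}\ge\ln H+\ip{g_j+a}{z'-z_j}.\]
This is \eqref{eq:minorant}, because $-\ip a{\ln p_j}=\ln H-\ip a{z_j}$. The latter quantity is at least $\phi(z_j)-\delta$ by the guarantee of the oracle. The left side of \eqref{eq:minorant} is at most $\phi(z')$, and \eqref{eq:subgrad} follows.
\end{proof}

The null steps have small regret, whatever the oracle answers.

\begin{lemma}\label{lem:regret}
For every $z'\in[-L,L]^n$, we have $\sum\eta\ip m{c-z'}\le\frac52\gamma\sum\eta$, where the sums range over the null steps.
\end{lemma}
\begin{proof}
Consider a null step that moves $v$ to $v'$. Since $c-v=K(z-c)$, condition (ii) gives $\ip m{c-v}\le2\gamma-R\|m\|_2$. The projection does not increase the distance to $z'$, and $\eta\|m\|_2\le R$. Hence
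\[2\eta\ip m{v-z'}\le\|v-z'\|_2^2-\|v'-z'\|_2^2+\eta R\|m\|_2.\]
Adding $2\eta$ times the first inequality and using $\eta(R\|m\|_2+\gamma)=R^2$, we obtain
\[2\eta\ip m{c-z'}\le\|v-z'\|_2^2-\|v'-z'\|_2^2+5\gamma\eta-R^2.\]
Over all null steps, the distances telescope to at most $\|z'\|_2^2\le nL^2$. The terms $R^2$ add up to at least $nL^2$.
\end{proof}

\begin{lemma}\label{lem:factor-correct}
The output satisfies $y\in Q$ and $p\in Q^\circ$. If every sample satisfies $\|z_j-c\|_\infty\le\gamma$, then $\|(a-y\circ p)^+\|_1\le\eps$.
\end{lemma}
\begin{proof}
We have $y\in Q$ by convexity, and $p\in Q^\circ$ because $h(p_j)\le e^\delta$ for every sample.

Define $z'_i=\ln\big((a_i+\gamma/n)/y_i\big)$. The coordinates of $y$ lie in $[\frac\gamma{2n},2]$, so $z'\in[-L,L]^n$. By Lemma~\ref{lem:regret} and $\|g_j\|_1\le2$, the weighted average of $\ip{g_j}{z_j-z'}$ over the stored samples is at most $\frac52\gamma+2\gamma$. Averaging \eqref{eq:minorant} and using the concavity of $\ln$, we get
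\[\ip a{z'-\ln\bar p}\le\ln\ip{e^{z'}}{\bar y}+\tfrac92\gamma\le\ln\frac{1+\gamma}{1-\gamma}+\tfrac92\gamma\le7\gamma.\]
Therefore $\sum_ia_i\ln\frac{a_i}{y_ip_i}\le7\gamma+\delta\le2\eps^2$. Since $\ip yp\le1$, we can extend $y\circ p$ to a probability vector by adding one coordinate, on which $a$ is zero. The total variation distance between the two probability vectors is $\|(a-y\circ p)^+\|_1$. By Pinsker's inequality it is at most $\eps$.
\end{proof}

\noindent
{\bf Analysis of the number of iterations.}
It remains to count the descent steps.

\begin{lemma}\label{lem:descent}
Condition on the history before an iteration. With probability at least $1-e^{-L^2}$ over its samples, any descent step that the iteration can make lowers $\tilde\phi(z)$ by at least $\tau/4$.
\end{lemma}
\begin{proof}
Let $\Gamma=\frac\tau{16}\mathbb Z^n\cap[-1,1]^n$, so that $|\Gamma|\le(33/\tau)^n$. For $\hat\Delta\in\Gamma$, define
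\[B(\hat\Delta)=\big\{w\in\R^n:\phi(w+z-c+\hat\Delta)-\phi(w)<\tfrac58\tau\big\}.\]
These sets do not depend on the samples of the iteration or on the oracle's answers to them. Let $\nu=(\tau/(56L))^2$. With probability at least $1-|\Gamma|e^{-\nu N}\ge1-e^{-L^2}$, each of them that has measure at least $\nu$ under $\mathcal N(c,\sigma^2I)$ contains a sample. Assume this event.

Suppose that $\Delta$ satisfies (i), and let $D=z-c+\Delta$. By \eqref{eq:subgrad}, $\phi(z_j+D)-\phi(z_j)\ge\tau-\delta\ge\frac34\tau$ for all $j$. Choose $\hat\Delta\in\Gamma$ with $\|\Delta-\hat\Delta\|_\infty\le\tau/16$, and let $B=B(\hat\Delta)$. Since $\phi$ is $2$-Lipschitz, no sample lies in $B$, and
\[\phi(w+D)-\phi(w)\ge\tau/2\qquad\text{for all }w\notin B.\]
Thus $B$ has measure less than $\nu$ under $\mathcal N(c,\sigma^2I)$. The density of $\mathcal N(c-\Delta,\sigma^2I)$ with respect to this measure has second moment $\exp(\|\Delta\|_2^2/\sigma^2)\le e$. By Cauchy--Schwarz, $B$ has measure at most $2\sqrt\nu$ under $\mathcal N(c-\Delta,\sigma^2I)$.

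Next we bound the loss on $B$. We always have $\|v\|_\infty\le L$ and, by induction, $\|z\|_\infty\le L+(K+1)\sigma$. Hence $\|D\|_\infty\le\|z-v\|_\infty/(K+1)+\sigma\le3L$, and $\phi(w+D)-\phi(w)\ge-6L$ everywhere. Altogether,
\[\tilde\phi(z)-\tilde\phi(c-\Delta)=\E_{w\sim\mathcal N(c-\Delta,\sigma^2I)}[\phi(w+D)-\phi(w)]\ge\frac\tau2-2\sqrt\nu\cdot7L=\frac\tau4.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
We have $\frac12\|w\|_\infty\le h(w)\le2\|w\|_1$. Hence $\phi\ge-\ln2$ everywhere and, by Jensen's inequality, $\tilde\phi(0)\le\ln(2n)+\sigma^2/2$. So $\tilde\phi(z)$ can fall by at most $L$ in total. By Lemma~\ref{lem:descent} and a union bound, with high probability there are at most $4L/\tau$ descent steps. There are $\lceil nL^4\tau^2/\gamma^4\rceil$ null steps, and $1/\tau\le n\tau^2/\gamma^4$ by the choice of $\tau$. The number of rounds is therefore
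\[O(L^4n\tau^2/\gamma^4)=\tO\big(n^{1/3}/\eps^{8/3}+\delta^2n/\eps^8\big),\]
and each round has $N=\tO(n/\tau^2)$ queries. Finally, a coordinate of $z_j-c$ exceeds $\gamma$ in absolute value with probability at most $2e^{-L^2/2}$. So the hypothesis of Lemma~\ref{lem:factor-correct} holds with high probability.
\end{proof}

\section{Monotone and non-monotone maximization with an oracle constraint}\label{sec:max}

We now prove Theorem~\ref{thm:upper}. As in~\cite{ENV19}, we guess a value $M$ with $M\le\OPT\le(1+\eps)M$. Let $M_0=\max_if(\frac12\one_i)$. Concavity along an axis and non-negativity give $f(x_i^*\one_i)\le2M_0$, so $M_0\le\OPT\le\sum_if(x^*_i\one_i)\le2nM_0$. We run the $O(\log n/\eps)$ guesses side by side, stop any run that exceeds the bounds proved below, and keep the best output. We assume throughout that all calls to \textsc{Factor} succeed.

Algorithm~\ref{alg:max} treats the two cases together. Let $M'=(1-33\eps)M$ and, for $s\in[0,1]$, let
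\[\psi(s)=(1-e^{-s})M'\quad\text{if $f$ is monotone},\qquad\psi(s)=se^{-s}M'\quad\text{otherwise}.\]
Both functions are increasing and concave. We use the damping of measured continuous Greedy~\cite{FNS11}: for $u\ge0$, let
\[X(u)=\one-e^{-u},\qquad G(u)=e^{-u}\circ\big(\nabla f(X(u))\big)^+.\]
The vector $G(u)$ is non-increasing in $u$.

\begin{algorithm}[t]
\caption{Maximizing a DR-submodular function over an oracle constraint.}\label{alg:max}
\begin{algorithmic}[1]
\State $\beta\gets\eps/(4n)$; \quad $u,b,d\gets\beta\one$; \quad $z\gets X(u)$; \quad $V\gets f(z)$\label{line:init}
\While{$V<\psi(1-\eps)$}
 \State $s\gets\psi^{-1}(V)$, \quad $\lambda\gets\psi'(s)$
 \For{$1/\eps$ substeps}\Comment{all of their gradients are queried in one round}
  \State $u\gets u+\eps b$, \quad $c\gets G(u)$\label{line:grad}
  \State $z_i\gets z_i+\eps e^{-u_i}d_i$ for every $i$ with $c_i>0$
  \State $V\gets V+\eps\ip cb$
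 \EndFor
 \State $A\gets\ip cb$, \quad $a\gets c\circ b/A$ \quad(any probability vector if $A=0$)\label{line:first}
 \State $(y,p)\gets\textsc{Factor}(a)$, with $y\in P$ and $p\in P^\circ$; \quad then $p\gets p\vee a$
 \State $b_i\gets b_i\cdot\min\{e,\;c_i/(\lambda p_i)\}$ if $c_i>0$, and $b_i\gets0$ otherwise
 \State $d\gets b\wedge(A/\lambda)y$\label{line:last}
\EndWhile
\State\Return $z$
\end{algorithmic}
\end{algorithm}

The analysis allows estimates on lines~\ref{line:init} and~\ref{line:grad}. The initial $V$ may be any non-negative number in $[f(z)-\eps M,f(z)]$. The vectors $c$ may be any non-increasing sequence of non-negative vectors with
\begin{equation}\label{eq:est}
G(u)-\tfrac{\eps M}n\one\le c\le G(u).
\end{equation}
If $f$ is a multilinear extension, \eqref{eq:norm} implies that the set function is bounded by $2nM_0$. Then $\mathrm{poly}(n/\eps)$ random sets give such estimates with high probability: we shift the empirical means down by their error bound, truncate at zero, and take running minima of the vectors.

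\medskip\noindent
{\bf High level overview of the approach.}
The vector $b$ is the current step, $V$ tracks the value collected, and $\lambda$ is the rate of gain that continuous Greedy would guarantee at value $V$. Coordinate $i$ earned at least $c_ib_i$ in the last step, and this amount becomes its budget in the factorization. Its next step grows if the gradient $c_i$ exceeds the price $\lambda p_i$, and shrinks otherwise.

If the factorization were exact, the new step would be at most $(A/\lambda)y$. It would use up an $A/\lambda$ fraction of the constraint, for which the gain $A$ of the \emph{previous} step has already paid. Since the factorization is approximate, the solution $z$ follows only the part $d$ of the step that $y$ covers. Gradients are read along $u$, which follows all of $b$. While $V$ is below its target, the coordinates of $x^*$ are underpriced on average, so their steps grow geometrically. This cannot go on for long.

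\medskip\noindent
{\bf Analysis of the approximation guarantee.}
Number the iterations $t=1,2,\dots$. Let $b^t,d^t$ be the vectors used in the substeps of iteration $t$. Let $u^t,z^t,c^t,p^t,V_t,A_t,s_t,\lambda_t$ be the values at the end of that iteration, and let $z^0,V_0$ be the initial values. Thus $\psi(s_t)=V_{t-1}$. If $c_i^t>0$, then all earlier values of $c_i$ are positive. By induction $b_i^t$, $p_i^t$ and $b_i^{t+1}$ are then positive, so the update is well defined.

\begin{lemma}\label{lem:step}
In every iteration $t$:
\begin{itemize}
\item[(a)] $\ip{p^t}{x^*}\le1+\eps$;
\item[(b)] $\|b^{t+1}\|_\infty\le A_t/\lambda_t$ and $d^{t+1}\in(A_t/\lambda_t)P$;
\item[(c)] $\ip{c^t}{b^{t+1}}\le eA_t$ and $\ip{c^t}{b^{t+1}-d^{t+1}}\le e\eps A_t$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $y\le\one$, replacing $p$ by $p\vee a$ adds a vector of $\ell_1$ norm at most $\|(a-y\circ p)^+\|_1\le\eps$. As $x^*\le\one$, this gives (a). Coordinates with $c_i^t=0$ have $b^{t+1}_i=d_i^{t+1}=0$. For the others,
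\[b_i^{t+1}\le\frac{A_t}{\lambda_t}\cdot\frac{a_i}{p_i^t}\qquad\text{and}\qquad c_i^tb_i^{t+1}\le eA_ta_i.\]
Together with $p^t\ge a$ and the definition of $d$, these give (b) and the first part of (c). The first inequality also gives $d_i^{t+1}\ge\min\{1,y_ip_i^t/a_i\}\,b_i^{t+1}$. Therefore $c_i^t(b_i^{t+1}-d_i^{t+1})\le eA_t(a_i-y_ip_i^t)^+$, and we sum over $i$.
\end{proof}

The next lemma holds for every guess $M$.

\begin{lemma}\label{lem:feasible}
In every iteration $t$, we have $z^t\in P$, $\|u^t\|_\infty\le\eps+s_t\le1$, and $\sum_{j<t}A_j\le M$.
\end{lemma}
\begin{proof}
Let $j<t$. Since $c$ is non-increasing and $\psi$ is concave,
\[A_j\le V_j-V_{j-1}=\psi(s_{j+1})-\psi(s_j)\le\lambda_j(s_{j+1}-s_j).\]
Hence $\sum_{j<t}A_j\le V_{t-1}\le M$ and $\sum_{j<t}A_j/\lambda_j\le s_t\le1-\eps$. We have $u^t=2\beta\one+\sum_{j<t}b^{j+1}$ and $z^t\le2\beta\one+\sum_{j<t}d^{j+1}$, where $2\beta\one\in\eps P$. Now apply Lemma~\ref{lem:step}(b).
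\end{proof}

The counter $V$ links the feasible trajectory to the one along which the gradients are read.

\begin{lemma}\label{lem:value}
In every iteration $t$, we have $f(z^t)\ge V_t-3\eps M$ and $f(X(u^t))\le V_t+7\eps M$.
\end{lemma}
\begin{proof}
Consider a substep of an iteration $j\le t$ that takes $u,z$ to $u',z'$ and computes the vector $c$. By convexity of the exponential,
\begin{equation}\label{eq:sandwich}
\eps e^{-u'}\circ b^j\le X(u')-X(u)\le\eps e^{-u}\circ b^j.
\end{equation}
Since $d^j\le b^j$, the left inequality shows that the invariant $z\le X(u)$ is maintained. By \eqref{eq:dr} and \eqref{eq:est},
\[f(z')-f(z)\ge\ip{\nabla f(X(u'))}{z'-z}\ge\eps\ip c{d^j}=\eps\ip c{b^j}-\eps\ip c{b^j-d^j}.\]
The first term on the right is the increase in $V$. The second vanishes for $j=1$. For $j>1$, we have $\ip c{b^j-d^j}\le\ip{c^{j-1}}{b^j-d^j}\le e\eps A_{j-1}$. Summing over all substeps and using Lemma~\ref{lem:feasible} proves the first claim.

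For the second claim, \eqref{eq:dr} and \eqref{eq:sandwich} give $f(X(u'))-f(X(u))\le\eps\ip{G(u)}{b^j}$. For the very first substep, let $S=\{i:\nabla_if(z^0)>0\}$. Since $\beta e^{-\beta}\le1-e^{-\beta}$,
\[\ip{G(\beta\one)}{\beta\one}\le\ip{\nabla f(z^0)}{z^0\circ\one_S}\le f(z^0\circ\one_S)-f(0)\le\OPT,\]
so this substep contributes at most $2\eps M$. In every other substep, we replace $G(u)$ by the vector $c$ of the preceding substep. By \eqref{eq:est}, this costs at most $\frac{\eps M}n\|u^t\|_1\le\eps M$ in total. If the preceding substep is in the same iteration, the resulting term is the amount that it added to $V$. Otherwise the term is $\eps\ip{c^{j-1}}{b^j}\le e\eps A_{j-1}$, and these terms sum to at most $3\eps M$. Finally, $f(z^0)\le V_0+\eps M$.
\end{proof}

Thus the output is feasible and has value at least $\psi(1-\eps)-3\eps M$. This is also true if the loop is never entered. The value is $(1-1/e-O(\eps))\OPT$ in the monotone case and $(1/e-O(\eps))\OPT$ in general.

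\medskip\noindent
{\bf Analysis of the number of iterations.}
We first show that the steps cannot stay bounded if $x^*$ is underpriced for a long time.

\begin{lemma}\label{lem:growth}
Let $\omega^1\ge\dots\ge\omega^T\ge0$ be vectors with $\omega^t\le c^t\circ x^*$, and suppose that $b^{t+1}\le\one$ for all $t\le T$. Then
\[\sum_{t=1}^T\big(\|\omega^t\|_1-(1+\eps)\lambda_t\big)\le\|\omega^1\|_1\ln(1/\beta).\]
\end{lemma}
\begin{proof}
Fix $i$, and let $T_i$ be the number of indices $t$ with $\omega_i^t>0$. For $t\le T_i$, we apply the inequality $\ln\min\{e,1/q\}\ge1-q$ with $q=\lambda_tp_i^t/c_i^t$, and obtain
\[\omega_i^t-\lambda_tp_i^tx_i^*\le\omega_i^t\Big(1-\frac{\lambda_tp_i^t}{c_i^t}\Big)\le\omega_i^t\ln\frac{b_i^{t+1}}{b_i^t}.\]
For $t>T_i$ the left side is non-positive. Summation by parts, with $\omega_i^{T_i+1}=0$, gives
\[\sum_{t=1}^T(\omega_i^t-\lambda_tp_i^tx_i^*)\le\sum_{t=1}^{T_i}(\omega_i^t-\omega_i^{t+1})\ln\frac{b_i^{t+1}}\beta\le\omega_i^1\ln(1/\beta).\]
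Now sum over $i$ and use Lemma~\ref{lem:step}(a).
\end{proof}

\begin{lemma}\label{lem:iterations}
Algorithm~\ref{alg:max} makes $O(\log(n/\eps)/\eps)$ iterations.
\end{lemma}
\begin{proof}
Suppose that iteration $T+1$ is executed. Then $V_T\le M$, and $b^{t+1}\le u^{T+1}\le\one$ for all $t\le T$. Let $\omega^t=\pi\wedge(c^t\circ x^*)$, with $\pi$ from Lemma~\ref{lem:cap}. Let $\kappa_t=1$ in the monotone case and $\kappa_t=e^{-s_t}\ge1/3$ otherwise. In both cases $\lambda_t=\kappa_tM'-V_{t-1}\le M$. Moreover, $f(X(u^t)\vee x^*)\ge(\kappa_t-\eps)M$, either by monotonicity or by Lemmas~\ref{lem:cjv} and~\ref{lem:feasible}. By Lemma~\ref{lem:cap}, \eqref{eq:est} and Lemma~\ref{lem:value},
\[\|\omega^t\|_1\ge f(X(u^t)\vee x^*)-f(X(u^t))-\eps M\ge\kappa_tM-V_t-9\eps M.\]
It follows that
\[\|\omega^t\|_1-(1+\eps)\lambda_t\ge\kappa_t(M-M')-10\eps M-(V_t-V_{t-1})\ge\eps M-(V_t-V_{t-1}).\]
Lemma~\ref{lem:growth} now gives $T\eps M-M\le\OPT\cdot\ln(1/\beta)$.
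\end{proof}

\noindent
{\bf Linear objectives.}
If $f(x)=\ip cx$ with $c\ge0$, we fix $\lambda=(1-2\eps)M$ and repeat only lines~\ref{line:first}--\ref{line:last}, starting from $b=\beta\one$. Lemmas~\ref{lem:step} and~\ref{lem:growth} concern only these lines, so they still hold. We stop at the first $T$ with $\ip c{b^{T+1}}\ge A_T$ and return the vector $y$ of that iteration. By Lemma~\ref{lem:step}(c),
\[(A_T/\lambda)\ip cy\ge\ip c{d^{T+1}}\ge(1-e\eps)A_T,\]
and $A_T>0$, so $f(y)\ge(1-O(\eps))\OPT$. Until we stop, $\|b^{t+1}\|_\infty\le A_t/\lambda\le A_1/\lambda\le1$. Lemma~\ref{lem:growth} with $\omega^t=c\circ x^*$ gives $T\le\ln(1/\beta)/\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The ratios were established above. Each of the $O(\log(n/\eps)/\eps)$ iterations uses at most one round of queries to the objective and one call to \textsc{Factor} per guess. Theorem~\ref{thm:factor} gives the bounds on rounds and queries. For a membership oracle, we apply Lemma~\ref{lem:mem} with $\delta=\eps^3/n$, noting that \textsc{Factor} queries only positive vectors.
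\end{proof}

\section{Lower bounds for oracle constraints}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. All three parts use one random body $Q$ and one linear optimization oracle for it. We take $P=Q^\circ$ in part (a), and $P=Q$ in parts (b) and (c).

Let $\kappa>0$ be a small constant depending on $\alpha$, and let $\kappa'\in(0,1)$ be a small constant depending on $\kappa$ and $C$. For large $n$, set
\[r=\Big\lfloor\kappa'\max\Big\{\Big(\frac n{\ln n}\Big)^{1/3},\frac{\delta^2n}{\ln n}\Big\}\Big\rfloor,\qquad s=\frac n{2r},\qquad k=\lceil\kappa s\rceil,\qquad\rho=\frac{\delta+1/r}5.\]
Then $\rho\le2/5$, $k\le2\kappa s$, and
\begin{equation}\label{eq:param}
\rho^2k\ge\frac{\kappa n}{50}\Big(\frac{\delta^2}r+\frac1{r^3}\Big)\ge\frac\kappa{50\kappa'}\ln n\ge3(C+3)\ln n.
\end{equation}
We show that $T=\lfloor\kappa r\rfloor$ rounds are not enough.

Give each coordinate an independent uniform label in $\{1,\dots,2r\}$. Let $S_j$ be the set of coordinates with label $j$, and let $U_j$ be the set with label at least $j$. We call the coordinates in $Z=U_{r+1}$ \emph{free}. By the Chernoff bound, with probability $1-o(1)$ all the sizes $|S_j|$ lie in $[s/2,2s]$. Let $\theta_j=e^{-2(j-1)/r}$, which lies in $[e^{-2},1]$ for $j\le r$. Define $Q$ as the smallest down-closed convex set containing the points
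\[\theta_j\one_{S_j\cup I},\qquad1\le j\le r,\quad I\subseteq[n],\quad|I|\le k.\]
We call $j$ the \emph{level} of such a point. Both $Q$ and $Q^\circ$ lie in $[0,1]^n$ and contain the basis vectors.

\medskip\noindent
{\bf High level overview of the approach.}
Every level can collect the $k$ heaviest coordinates of a query through the set $I$. The rest of the weight is spread almost evenly over the parts that the algorithm has not yet seen. The remaining fluctuation is smaller than the sum of the decay in $\theta_j$ and the permitted error. So the oracle never has to go beyond the first unseen level, and each round reveals one part. As long as many parts are unseen, the algorithm cannot tell them from the free coordinates, and a good solution has to treat the two differently.

\medskip\noindent
{\bf The oracle.}
Fix a query $w\ge0$. Let $H$ consist of its $k$ largest coordinates, with ties broken by index, and let $W=\min_{i\in H}w_i$. For $j\le r$, define
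\[h_j=\max_{|I|\le k}w(S_j\cup I),\qquad\mu_j=\frac{w(U_j\setminus H)}{2r-j+1},\qquad m_j=w(H)+\mu_j.\]
The optimum over $Q$ is $\max_j\theta_jh_j$, and
\begin{equation}\label{eq:hj}
w(H)+w(S_j\setminus H)\le h_j\le w(H)+w(S_j\setminus H)+W|S_j\cap H|.
\end{equation}
For the lower bound take $I=H$. For the upper bound, write $w_i=(w_i-W)^++\min\{w_i,W\}$. The first terms sum to $w(H)-kW$ over all coordinates, and the second terms sum to at most $kW$ over $I$.

We say that level $j$ is \emph{typical} for $w$ if
\[|w(S_j\setminus H)-\mu_j|\le\rho m_j\qquad\text{and}\qquad W|S_j\cap H|\le(1/r+\rho)m_j.\]
This property depends only on $w$ and $S_1,\dots,S_j$. Let $j^*$ be the least $j$ such that the levels $j,\dots,r$ are all typical, and let $j^*=r$ if level $r$ is not typical. The oracle returns the best point $\theta_j\one_{S_j\cup I}$ with $j\le j^*$, breaking ties lexicographically in $(j,I)$.

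\begin{lemma}
For every labeling, this is a linear optimization oracle for $Q$ with error $\delta$.
\end{lemma}
\begin{proof}
Let $j=j^*$. There is nothing to prove if $j=r$, so suppose that the levels $j,\dots,r$ are typical. For $j\le i<r$ we have $\mu_{i+1}-\mu_i=(\mu_i-w(S_i\setminus H))/(2r-i)$, and hence $m_{i+1}\le(1+\rho/r)m_i$. By \eqref{eq:hj}, $h_j\ge(1-\rho)m_j\ge e^{-2\rho}m_j$. For every $i>j$, we conclude that
\[h_i\le(1+2\rho+1/r)m_i\le e^{3\rho+1/r}m_j\le e^{5\rho+1/r}h_j=e^{\delta+2/r}h_j.\]
Since $\theta_i\le e^{-2/r}\theta_j$, we get $\theta_ih_i\le e^\delta\theta_jh_j$.
\end{proof}

For part (c), let $B=\lceil s\rceil$ and $\ell=\lceil8B/r\rceil$. The set function is the rank function of a truncated partition matroid, which hides its parts in the manner of~\cite{SF11}:
\[\mathrm{rk}(S)=\min\Big\{B,\;|S\cap Z|+\sum_{j\le r}\min\{|S\cap S_j|,\ell\}\Big\}.\]
In this part $\delta=0$, so $s/r\ge n^{1/3}/2$.

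\medskip\noindent
{\bf Analysis of the information revealed.}
We fix the random bits of the algorithm and assume, as we may, that its output lies in $[0,1]^n$. In the \emph{ideal execution}, queries to $Q$ in round $t$ are answered as if the levels $t,\dots,r$ were typical. In part (c), a query $S$ in round $t$ is answered by
\begin{equation}\label{eq:ideal}
\min\Big\{B,\;|S\cap U_t|+\sum_{j<t}\min\{|S\cap S_j|,\ell\}\Big\}.
\end{equation}
By induction, the ideal queries of round $t$ are determined by $S_1,\dots,S_{t-1}$. Likewise, the ideal output $x$ after $T$ rounds is determined by $S_1,\dots,S_T$.

\begin{lemma}\label{lem:hide}
With probability $1-o(1)$, the real and ideal executions coincide, and level $T+1$ is typical for the output $x$.
\end{lemma}
\begin{proof}
Let $w$ be an ideal query of round $t$, where we count $x$ as a query of round $T+1$. Let $t\le j\le r$, and condition on $S_1,\dots,S_{j-1}$. This fixes $w$, and each coordinate of $U_j$ joins $S_j$ independently with probability $1/(2r-j+1)\le1/r$. If $W=0$, level $j$ is typical. Otherwise, $w(S_j\setminus H)$ and $W|S_j\cap H|$ are sums of independent variables in $[0,W]$, with means $\mu_j\le m_j$ and at most $kW/r\le m_j/r$, respectively. Since $m_j\ge kW$, Bernstein's inequality shows that level $j$ fails to be typical with probability at most $3e^{-\rho^2k/3}$. By \eqref{eq:param}, we can take a union bound over all queries and levels.

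In part (c), consider an ideal query $S$ of round $t$ and condition on $S_1,\dots,S_{t-1}$. If $|S\cap U_t|\ge4B$, then $|S\cap Z|$ has mean at least $2B$, and it is at least $B$ except with probability $e^{-B/4}$. Otherwise, each $|S\cap S_j|$ with $j\ge t$ has mean at most $\ell/2$, and it is at most $\ell$ except with probability $e^{-\ell/6}$. In both cases $\mathrm{rk}(S)$ equals \eqref{eq:ideal}. Since $B,\ell=\Omega(n^{1/3})$, a union bound applies again.

Thus all the ideal answers equal the real answers to the same queries, and the executions coincide.
\end{proof}

\noindent
{\bf Analysis of the approximation guarantee.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that, with probability $1-o(1)$, the output $x$ is infeasible or satisfies $f(x)=O(T/r+k/s)\OPT=O(\kappa)\OPT$. The implied constants are absolute, so the theorem follows by choosing $\kappa$ small and averaging over the random bits.

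(a) The point $\frac1k\one_Z$ lies in $Q^\circ$, so $\OPT\ge rs/(2k)$. Suppose that $x\in Q^\circ$, and evaluate $h_j$ and $m_j$ at $w=x$. Then $h_j\le e^2$ for all $j\le r$. Since level $T+1$ is typical, $m_{T+1}\le h_{T+1}/(1-\rho)\le2e^2$. Therefore
\[\|x\|_1\le\sum_{j\le T}x(S_j)+2rm_{T+1}\le5e^2r=O(k/s)\OPT.\]

For the other two parts, note that every point of $Q$ puts mass at most $k$ on $Z$. Given $S_1,\dots,S_T$, the ideal output is fixed, and each coordinate of $U_{T+1}$ is free independently with probability at least $1/2$. If $x(U_{T+1})>4k$, the Chernoff bound gives $x(Z)>k$ except with probability $e^{-k/4}$. So we may assume that $x(U_{T+1})\le4k$. We compare $x$ with the point $\bar x=\frac1r\sum_{j\le r}\theta_j\one_{S_j}\in Q$.

(b) Let $f(x)=\frac1r\sum_i(1-e^{-rx_i})$. At least $rs/2$ coordinates of $\bar x$ are at least $e^{-2}/r$, so $\OPT=\Omega(s)$. Coordinate $i$ contributes at most $\min\{x_i,1/r\}$ to $f(x)$. Hence $f(x)\le2sT/r+4k$.

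(c) Let $S$ be a random set with independent marginals $\bar x$. For $j\le r$, the mean of $|S\cap S_j|$ lies between $e^{-2}s/(2r)$ and $2s/r\le\ell/4$. Since $s/r\ge n^{1/3}/2$, with probability $1-o(1)$ all of these sizes are within a factor of two of their means. Hence $\OPT\ge\E\,\mathrm{rk}(S)=\Omega(s)$. On the other hand, $f(x)\le T\ell+x(U_{T+1})=O(sT/r+k)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:mem}}\label{app:mem}

Let $\Phi(w)=\max_{p\in P^\circ}\ip pw=\min\{t\ge0:w\in tP\}$. By \eqref{eq:norm}, $\|w\|_\infty\le\Phi(w)\le2\|w\|_1$. Testing $w/t\in P$ on a geometric grid of values $t$ therefore determines $\Phi(w)$ to relative error $\zeta$, in one round of $O(\log(2n)/\zeta)$ queries.

Fix $w>0$, and let $\rho=\delta/6$ and $\eta=\rho^2/(2n)$. The function $\Psi(\xi)=\Phi(w\circ(\one+\xi))$, defined for $\xi\ge-\one$, is monotone and $\Phi(w)$-Lipschitz in $\ell_\infty$. Hence
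\[D_i(\xi)=\frac{\Psi(\xi)-\Psi(\xi-\eta\one_i)}\eta\in[0,\Phi(w)].\]
Draw $\xi$ uniformly from $[0,\rho]^n$. In one round, compute for every $i$ a number $\hat D_i\ge0$ with $D_i(\xi)-\rho\Phi(w)/n\le\hat D_i\le D_i(\xi)$, and set $p_i=\hat D_i/w_i$.

Let $p^*\in P^\circ$ attain the maximum that defines $\Psi(\xi)$. Evaluating $p^*$ at the neighboring points gives
\[D_i(\xi)\le w_ip_i^*\le D_i(\xi+\eta\one_i).\]
The left inequality shows that $0\le p\le p^*$, so $p\in P^\circ$ for every $\xi$. The distributions of $\xi$ and $\xi+\eta\one_i$ have total variation distance $\eta/\rho$. So the right inequality gives
\[\E\sum_i\big(w_ip_i^*-D_i(\xi)\big)\le n\eta\Phi(w)/\rho=\rho\Phi(w)/2.\]
By Markov's inequality, with probability at least $1/2$ the sum is at most $\rho\Phi(w)$. We also have $\ip{p^*}w\ge\Psi(\xi)/(1+\rho)\ge(1-\rho)\Phi(w)$. In this event, $\ip pw\ge(1-3\rho)\Phi(w)\ge e^{-\delta}\Phi(w)$. We run $n/\eps$ independent copies in the same round and return the vector $p$ with the largest $\ip pw$. \qed

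\begin{thebibliography}{CKLMS90}\small

\bibitem[AO17]{AO17} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. In \emph{ITCS}, 2017.

\bibitem[BJLLS19]{BJLLS19} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.

\bibitem[BLO05]{BLO05} J.~V. Burke, A.~S. Lewis, and M.~L. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. \emph{SIAM J. Optim.}, 2005.

\bibitem[BRS19]{BRS19} E.~Balkanski, A.~Rubinstein, and Y.~Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In \emph{STOC}, 2019.

\bibitem[BS18]{BS18} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. In \emph{STOC}, 2018.

\bibitem[CCPV11]{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.

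\bibitem[CGJS23]{CGJS23} D.~Chakrabarty, A.~Graur, H.~Jiang, and A.~Sidford. Parallel submodular function minimization. arXiv:2309.04643, 2023.

\bibitem[CGLSZ]{CGLSZ} S.~Chen, Y.~Gao, K.~Lin, X.~Sun, and J.~Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

\bibitem[CJJ+20]{CJJ20} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem[CJV15]{CJV15} C.~Chekuri, T.~S. Jayram, and J.~Vondr\'ak. On multiplicative weight updates for concave and submodular function maximization. In \emph{ITCS}, 2015.

\bibitem[CKLMS90]{CKLMS90} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica}, 1990.

\bibitem[CQ19a]{CQ19a} C.~Chekuri and K.~Quanrud. Submodular function maximization in parallel via the multilinear relaxation. In \emph{SODA}, 2019.

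\bibitem[CQ19b]{CQ19b} C.~Chekuri and K.~Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. In \emph{STOC}, 2019.

\bibitem[DGN14]{DGN14} O.~Devolder, F.~Glineur, and Yu.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 2014.

\bibitem[ENV19]{ENV19} A.~Ene, H.~L. Nguyen, and A.~Vladu. Submodular maximization with matroid and packing constraints in parallel. In \emph{STOC}, 2019. arXiv:1808.09987.

\bibitem[FNS11]{FNS11} M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, 2011.

\bibitem[GK07]{GK07} N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.}, 2007.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

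\bibitem[KUW88]{KUW88} R.~M. Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{J. Comput. Syst. Sci.}, 1988.

\bibitem[LN93]{LN93} M.~Luby and N.~Nisan. A parallel approximation algorithm for positive linear programming. In \emph{STOC}, 1993.

\bibitem[Loz69]{Loz69} G.~Ya. Lozanovskii. On some Banach lattices. \emph{Siberian Math. J.}, 1969.

\bibitem[LSV18]{LSV18} Y.~T. Lee, A.~Sidford, and S.~S. Vempala. Efficient convex optimization with membership oracles. In \emph{COLT}, 2018.

\bibitem[MRWZ16]{MRWZ16} M.~W. Mahoney, S.~Rao, D.~Wang, and P.~Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tO(\eps^{-3})$ time. In \emph{ICALP}, 2016.

\bibitem[Nem94]{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.

\bibitem[SF11]{SF11} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 2011.

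\bibitem[WZ07]{WZ07} F.~Wu and L.~Zhang. Proportional response dynamics leads to market equilibrium. In \emph{STOC}, 2007.

\end{thebibliography}

\end{document}
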